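# EXACT LINEARIZATION OF SYSTEMS OF CONVEX SECOND ORDER DIFFERENTIAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a system of nonlinear convex second order differential inequalities can be replaced exactly by finitely many linear ones with constant coefficients, if additional unknown functions are allowed. For end points this is possible. For each $d$ we construct one linear system, with integer coefficients and $O(d)$ unknowns and inequalities, whose projected attainable sets are precisely the compact convex subsets of $\mathbb R^d$. Only the Cauchy data vary. Consequently, every continuous convex function on a compact convex set is a value function of a polyhedral Mayer problem. For whole trajectories the opposite holds. Under a Slater condition, the feasible arcs form a projection of the solution set of a linear system only if they are already described by a linear system without additional unknowns.

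**Key words:** Differential inequality, Attainable set, Polyhedral inclusion, Extended formulation, Chattering.

## 1. Introduction and Needed Facts

Mahmudov and Demir Saglam [1] obtain optimality conditions for the Bolza problem with convex constraints $W_k(x,x',x'')\le0$. In their Corollary 5.3 they treat, as a particular case, linear inequalities with constant coefficients. This paper asks how particular that case is once auxiliary unknowns are admitted.

In finite dimensions the corresponding question belongs to the theory of extended formulations [2]. A projection of a polyhedron is a polyhedron, so a disc can only be approximated [3]. Some polytopes require exponentially many inequalities [4], and some convex semialgebraic sets have no semidefinite representation at all [5]. Linear dynamics does produce curved sets, but the familiar ones are special. For example, box-constrained controls without state constraints give centrally symmetric attainable sets.

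The closest positive result known to us is that of Ahmadi and Günlük [6]. They study the points whose orbit under a linear map remains in a polyhedron forever, and obtain the disc from an irrational rotation. We obtain every compact convex set, on a finite time interval and from a single system (Theorem 4.1). A universality theorem of a related kind, for entropy and rank cones, appears in [7]. Our second result (Theorem 5.1) shows that nothing similar happens for trajectories. We have not found either theorem in the literature.

Several ideas in the proofs are borrowed. Ouaknine and Worrell [8] use terms such as $k(1-\cos k\theta)$ to connect positivity of recurrence sequences with Diophantine approximation. Accumulation of switchings in optimal control goes back to Fuller [9] and, under state constraints, to Robbins [10]. For third order relay equations see [11]. Infinitely many discrete steps are compressed into a unit interval in the theory of hybrid automata [12], where switching is part of the model. Here it has to be forced by convex constraints. Lemma 5.1 is a form of facial reduction [13].

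In Section 2 the problems are formulated. In Section 3 an arbitrary compact convex set is described by linear discrete inequalities. In Section 4 these are converted into differential inequalities. In Section 5 we treat trajectories and give two examples.

**Definition 1.1** An *arc* is a function $x\in C^1([0,1];\mathbb R^n)$ with absolutely continuous derivative. Its *state* at time $t$ is $\xi(t)=(x(t),x'(t))$.

**Definition 1.2** The *extension complexity* $\operatorname{xc}K$ is the least number of inequalities, equations not being counted, that describe a polyhedron of which $K$ is a linear image. It is infinite if $K$ is not polyhedral.

For a subset $D$ of a product of two Euclidean spaces, put $D(\zeta)=\{\omega:(\zeta,\omega)\in D\}$ and $\operatorname{dom}D=\{\zeta:D(\zeta)\neq\varnothing\}$. The point of a closed convex set $G$ nearest to $\omega$ is denoted by $\operatorname{pr}(\omega,G)$. We use the following facts.

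**(F1)** [14] The convergents $p_i/q_i$ of an irrational number $\alpha=[0;b_1,b_2,\dots]$ satisfy
$$\frac1{b_{i+1}+2}<q_i|q_i\alpha-p_i|<\frac1{b_{i+1}}.$$
If $|\alpha-p/k|<1/(2k^2)$, then $p/k$ equals a convergent.

**(F2)** If $D$ is a polyhedron, then $D(\cdot)$ is Lipschitz on $\operatorname{dom}D$ in the Hausdorff distance [15]. If $D$ is closed and convex, then $D(\cdot)$ is continuous on $\operatorname{int}\operatorname{dom}D$ in the sense of set convergence. On these respective sets, $\operatorname{pr}(\omega,D(\zeta))$ is continuous in $(\zeta,\omega)$ [16, Chapters 4, 5].

**(F3)** [17] Let $D$ be closed and convex, and let $v\in L_1$ take values in $D$. Every subgradient at $0$ of the functional $r\mapsto\int\operatorname{dist}(v+r,D)\,dt$ on $L_1$ is a bounded function lying a.e. in the normal cone to $D$ at $v(t)$.

## 2. Problem Statement

The problem of [1] is
$$\text{(PC)}\qquad\begin{gathered}\text{minimize }\int_0^1f(x(t),t)\,dt+q(x(1)),\\ W_k(x,x',x'')\le0\ \text{ a.e.},\quad k=1,\dots,m,\qquad x(0)=\upsilon_0,\quad x'(0)=\upsilon_1.\end{gathered}$$
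Here the $W_k:\mathbb R^{3n}\to\mathbb R$ are convex, and $f$ is continuous and convex in $x$. Let $\mathcal X$ be the set of feasible arcs, and put
$$C=\{(\xi,w)\in\mathbb R^{2n}\times\mathbb R^n:\ W_k(\xi,w)\le0,\ k=1,\dots,m\}.$$

We compare (PC) with finite systems with constant coefficients for arcs $z$ in $\mathbb R^N$:
$$\text{(PL)}\qquad P_0z+P_1z'-Qz''\le b_0\ \text{ a.e.},\qquad z(0)=z_0,\quad z'(0)=z_1.$$
Let $\pi z$ denote the first $n$ coordinates of $z$. We call (PL) a *linear lift* of $\mathcal X$ if the functions $\pi z$, with $z$ solving (PL), form exactly $\mathcal X$.

There are two questions. Can (PL) reproduce the optimal values and end points of (PC)? Does $\mathcal X$ have a linear lift? The following condition is used only for the second question.

**Condition H**

(1) For every state $\xi$ of a feasible arc there is $w$ with $W_k(\xi,w)<0$ for all $k$.

(2) Some feasible arc $\bar x\in C^2$ satisfies all the inequalities strictly on $[0,1]$.

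## 3. Representation of Convex Sets by Linear Discrete Inequalities

We first construct a recurrence sequence that is small only at very sparse instants.

**Lemma 3.1** There are a real $\alpha$ and positive integers $k_j$, $j\ge1$, with $k_{j+1}\ge4(j+1)k_j$, such that $w_k=9k^2\sin^2\pi k\alpha$ satisfies $w_{k_j}<1$ for all $j$ and $w_k\ge4$ for all other $k\ge1$.

*Proof.* Take $b_{i+1}=10$ for $i$ in a sequence $2\le i_1<i_2<\cdots$, and $b_{i+1}=1$ otherwise. Put $k_j=q_{i_j}$, and choose the $i_j$ successively so that the growth condition holds. Write $\|\cdot\|$ for the distance to the nearest integer. By (F1), $k_j\|k_j\alpha\|<1/10$.

Conversely, let $k\|k\alpha\|<1/3$. By (F1), $k=lq_i$ for some $i$ and some integer $l\ge1$, with
$$k\|k\alpha\|=l^2q_i|q_i\alpha-p_i|>l^2/(b_{i+1}+2).$$
Hence $l=1$ and $b_{i+1}=10$, so $k$ is one of the $k_j$. It remains to use $2\|s\|\le|\sin\pi s|\le\pi\|s\|$. □

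**Theorem 3.1** Let $d\ge1$ and $d'=2d+11$. There are vectors $h,e\in\mathbb Z^{d'}$, an integer $d'\times d$ matrix $E$, and a set $S$ of $O(d)$ index pairs with the following properties. The map $y\mapsto Ey+e$ sends $[-1,1]^d$ into $[-1,1]^{d'}$. For every nonempty compact convex $K\subset[-1,1]^d$ there is a $d'\times d'$ matrix $A=(a_{ij})$, vanishing outside $S$, such that $\sum_j|a_{ij}|\le1$ for all $i$ and
$$K=\{y\in[-1,1]^d:\ \langle h,A^k(Ey+e)\rangle\le0,\ k=1,2,\dots\}.\tag{1}$$

*Proof.* Put $\varepsilon_j=1/(j+1)$. For any targets $s_j\in[-1,1]$ there is $\varphi$ with
$$|\cos k_j\varphi-s_j|\le\varepsilon_j\quad\text{for all }j.\tag{2}$$
Indeed, the condition $k_j\varphi\in\arccos s_j+[-\varepsilon_j,\varepsilon_j]+2\pi\mathbb Z$ defines closed intervals of length $2\varepsilon_j/k_j$, repeated with period $2\pi/k_j$. Since $2\varepsilon_j/k_j\ge(2\pi+1)/k_{j+1}$, each of them contains an interval of the next generation. A nested sequence of these intervals gives $\varphi$.

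By (2), choose $\varphi_1,\dots,\varphi_d$ so that the vectors $\gamma^k=(\cos k\varphi_1,\dots,\cos k\varphi_d)$, taken at $k=k_j$, accumulate at every point of $[-1,1]^d$. On this cube the function $H(\gamma)=d^{-1}\max_{y\in K}\langle\gamma,y\rangle$ has values in $[-1,1]$. Apply (2) once more, with
$$s_j=\tfrac12\big(w_{k_j}-H(\gamma^{k_j})\big)-\varepsilon_j\in[-1,1].$$
We obtain $\varphi_0$ such that
$$H(\gamma^{k_j})\le w_{k_j}-2\cos k_j\varphi_0\le H(\gamma^{k_j})+4\varepsilon_j.\tag{3}$$

For $y\in[-1,1]^d$ consider the inequalities
$$d^{-1}\langle\gamma^k,y\rangle+2\cos k\varphi_0\le w_k,\qquad k\ge1.\tag{4}$$
If $k$ is not one of the $k_j$, then (4) holds because its left side is at most $3$. By (3), the remaining inequalities hold on $K$. They also imply, on passing to subsequences, that $d^{-1}\langle\gamma,y\rangle\le H(\gamma)$ throughout the cube, and hence that $y\in K$. Thus (4) describes $K$.

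Multiplied by $2d$, inequality (4) reads
$$2\sum_{i=1}^dy_i\cos k\varphi_i+4d\cos k\varphi_0-9dk^2+9dk^2\cos2\pi k\alpha\le0.\tag{5}$$
Let $T_\varphi$ be the plane rotation through $\varphi$, and define
$$8A=\operatorname{diag}\big(T_{\varphi_1},\dots,T_{\varphi_d},T_{\varphi_0},J,J\otimes T_{2\pi\alpha}\big),\qquad J=\begin{pmatrix}1&0&0\\1&1&0\\1&2&1\end{pmatrix}.$$
Let $S$ consist of the positions inside the blocks. Let the first coordinates of the successive blocks of $Ey+e$ be $y_1,\dots,y_d,1,1,1$, and let all other coordinates vanish.

Since $J^k(1,0,0)^T=(1,k,k^2)^T$, each term of (5) is an integer multiple of a fixed coordinate of $(8A)^k(Ey+e)$. These integers define $h$. Finally, the absolute row sums of $8A$ do not exceed $8$. □

## 4. Attainable Sets of Linear Differential Inequalities

To carry out all the steps in (1) during $[0,1]$, we need linear inequalities whose only solution switches infinitely often. Put
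$$\rho=\frac{3-\sqrt5}2,\qquad t_k=1-\rho^k,\qquad I_k=[t_k,t_{k+1}],\quad k\in\mathbb Z.$$
With $\mu=1/(1+\rho)>t_1$, define
$$c(t)=\tfrac16\,t(t-t_1)(t-\mu),\qquad t\in I_0.$$
Extend $c$ to $(-\infty,1]$ by $c(1-\rho s)=-\rho^3c(1-s)$ for $s>0$, and $c(1)=0$.

The first derivatives match at the points $t_k$ because $\mu-t_1=\rho^2\mu$. The second derivatives match because $2t_1-\mu=\rho(t_1+\mu)$, which amounts to $(\rho+1)(\rho^2-3\rho+1)=0$. Thus $c''$ is Lipschitz, the functions $c,c',c''$ vanish at $1$, and
$$c'''=\operatorname{sign}c=(-1)^k\ \text{ on }\operatorname{int}I_k,\qquad c''(t_k)=(-1)^{k+1}\rho^k/\sqrt5.\tag{6}$$
For $\rho\le\lambda\le1$ put $c_\lambda(t)=\lambda^3c\big(1-(1-t)/\lambda\big)$ and $u_\lambda=c_\lambda'''$. Then $u_\lambda=\operatorname{sign}c_\lambda$ a.e.

**Lemma 4.1** (a) Consider on $[0,1]$, for absolutely continuous $v''$ and $\eta$, the system
$$|v'''|\le1,\qquad|v|\le-\eta',\qquad\eta\ge0,\tag{7}$$
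with $v^{(i)}(0)=c_\lambda^{(i)}(0)$ for $i=0,1,2$ and $\eta(0)=\int_0^1|c_\lambda|$. Its unique solution is $v=c_\lambda$, $\eta(t)=\int_t^1|c_\lambda|$.

(b) For every $a\in[-1,1]$ there is $\lambda\in[\rho,1]$ such that $\int_{I_{2l}}u_\lambda=a|I_{2l}|$ for all $l\ge0$.

*Proof.* (a) The indicated pair is a solution. For any solution put $r=v-c_\lambda$. The functions $r,r',r''$ vanish at $0$, and $c_\lambda,c_\lambda',c_\lambda''$ vanish at $1$. Three integrations by parts therefore give
$$0\ge\int_0^1(|v|-|c_\lambda|)\ge\int_0^1rc_\lambda'''=-\int_0^1r'''c_\lambda=\int_0^1(|c_\lambda|-v'''c_\lambda).$$
The last integrand is nonnegative and $c_\lambda\ne0$ a.e. Hence $v'''=u_\lambda$ and $v=c_\lambda$. Then $\eta(1)\ge0$ forces $\eta'=-|c_\lambda|$.

(b) Since $u_\lambda(1-\rho^2s)=u_\lambda(1-s)$, the mean of $u_\lambda$ on $I_{2l}$ is independent of $l$. It equals $(c_\lambda''(t_1)-c_\lambda''(0))/t_1$, which is continuous in $\lambda$. Its values at $\lambda=1$ and $\lambda=\rho$ are $1$ and $-1$. □

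**Theorem 4.1** For every $d\ge1$ there is a system
$$P_0z+P_1z'-Qz''\le0\tag{8}$$
with integer coefficients and $O(d)$ unknowns and inequalities that has the following property. Let $y$ denote the first $d$ coordinates of $z$. A nonempty set $K\subset\mathbb R^d$ has the form
$$K=\{y(1):\ z\text{ solves (8)},\ z(0)=z_0,\ z'(0)=z_1\}$$
for some $z_0,z_1$ if and only if it is compact and convex.

*Proof.* In this proof $|\cdot|$ denotes the maximum norm on vectors. First let $K\subset[-1,1]^d$ be nonempty, compact and convex, and take $A$ from Theorem 3.1.

*Step 1. Forced functions.* Include one copy of (7) with $\lambda=1$. It makes available $c''$ and the function $u=c'''$, equal to $(-1)^k$ on $I_k$. For each $(i,j)\in S$ include another copy. By Lemma 4.1, its Cauchy data can be chosen so that it produces a function $u_{ij}$ with values $\pm1$ and with mean $a_{ij}$ on every $I_{2l}$.

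Next include
$$-1\le\sigma'\le0,\quad0\le\sigma\le-\eta_0',\quad\eta_0\ge0,\qquad\sigma(0)=t_2,\quad\eta_0(0)=t_2^2/2.$$
Here $\sigma\ge\max(t_2-t,0)$ and $\int_0^1\sigma\le t_2^2/2$, so equality holds in both. Therefore $\chi=-\sigma'$ is the indicator function of $[0,t_2]$.

Finally, include $\tau''=0$ with Cauchy data giving $\tau=(1-t)/\sqrt5$, and put
$$g_0=\tau+c'',\qquad g_1=\tau-c''.$$
By (6), $g_0(t_k)=0$ for even $k$ and $g_1(t_k)=0$ for odd $k$. Both functions are nonnegative and affine on each $I_k$, with slopes of modulus at least $1-1/\sqrt5>1/2$. Hence
$$g_i(t)\ge\tfrac12|t-t^*|\quad\text{on }I_k,\tag{9}$$
where $t^*$ is the end of $I_k$ at which $g_i$ vanishes.

*Step 2. The remaining inequalities.* Introduce an arc $y$ in $\mathbb R^d$, absolutely continuous functions $Y,Z$ in $\mathbb R^{d'}$, and an absolutely continuous matrix $X=(X_{ij})_{(i,j)\in S}$. All of them have zero Cauchy data. Write $\bar X_i=\sum_jX_{ij}$. For an integer $M$ to be chosen below, impose
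$$|y|\le1,\qquad|y'|\le M\chi,\qquad|y'|\le M(1+u),\tag{10}$$
$$|Y'|\le M(1+u),\qquad|Z'|\le M(1-u),\tag{11}$$
$$|X_{ij}'\mp Z_j|\le M(1\mp u_{ij})+M(1-u)\quad\text{(both signs)},\tag{12}$$
$$|X|\le Mg_0,\qquad|Z-Y|\le Mg_0,\tag{13}$$
$$|Y-Ey-e|\le Mg_1+M(1-\chi),\qquad|Y-\bar X|\le Mg_1+M\chi,\tag{14}$$
$$\langle h,\bar X\rangle\le Mg_1.\tag{15}$$
These are $O(d)$ linear inequalities with integer coefficients independent of $K$.

*Step 3. Every solution ends in $K$.* By (10), $y$ equals a constant $y^*\in[-1,1]^d$ on $[t_1,1]$. By (14), $Y(t_1)=Ey^*+e$.

Let $l\ge1$. By (11), $Y$ is constant on $I_{2l-1}$ and $Z$ is constant on $I_{2l}$. By (13), these constants agree and $X(t_{2l})=0$. By (12), $X_{ij}'=u_{ij}Z_j$ on $I_{2l}$. With (14) this gives
$$Y(t_{2l+1})=\bar X(t_{2l+1})=|I_{2l}|\,AY(t_{2l-1}).$$
By induction, this vector equals
$$Y^l:=|I_2||I_4|\cdots|I_{2l}|\;A^l(Ey^*+e).$$
Now (15) at the points $t_{2l+1}$, together with (1), shows that $y^*\in K$.

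*Step 4. Every $y^*\in K$ is attained.* Put $y=(3s^2-2s^3)y^*$ with $s=\min(t/t_1,1)$, and let $Y^0=Ey^*+e$. Define:

- $Y(0)=0$, and $Y=Y^l$ on $I_{2l+1}$ for $l\ge0$;
- $X=0$ and $Z=0$ on $I_0$;
- $Z=Y^{l-1}$ and $X_{ij}(t)=\int_{t_{2l}}^tu_{ij}Z_j$ on $I_{2l}$ for $l\ge1$.

Interpolate affinely on the remaining intervals. Since $|Y^l|\le\rho^{2l}$, the functions $X,Y,Z$ are bounded by $\rho^{k-3}$ on $I_k$, whose length is $(1-\rho)\rho^k$. Extended by zero at $t=1$, they are therefore Lipschitz with an absolute constant.

Consequently, the left sides of (10)–(15) are bounded, and those of (13)–(15) are Lipschitz, with a constant $L_d$ depending only on $d$. Take $M\ge2L_d$. Wherever a term $M\chi$, $M(1-\chi)$, $M(1\pm u)$ or $M(1\pm u_{ij})$ is nonzero, it is at least $M$, and the inequality containing it holds.

Elsewhere, (10)–(12) hold by construction. In the remaining cases of (13)–(15), the left side is nonpositive at the corresponding point $t^*$, by construction and by (1). These inequalities then follow from (9).

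*Step 5. Reduction to the form (8).* Let $z$ consist of $y$, $\tau$, a new unknown $\theta$, and the primitives, vanishing at $0$, of all the other unknowns. In each copy of (7) we regard $v,v',v''$ as three unknowns linked by equations. Write each equation as two inequalities, multiply every constant term by $\theta$, and add
$$\theta'=0,\qquad|z''|\le M\theta.$$
Take $\theta(0)=1$ and $\theta'(0)=0$. The solutions of Step 4 satisfy the added bound if $M=M(d)$ is large enough, since $c_\lambda$ and its first three derivatives are bounded on $[0,1]$ uniformly in $\lambda$.

The resulting system is homogeneous. Multiplying the Cauchy data by a positive number multiplies $K$ by that number, so every nonempty compact convex set occurs.

Conversely, for any Cauchy data the solutions have uniformly bounded second derivatives. They form a convex set, which is compact in $C^1$ by the Arzelà–Ascoli theorem and weak* compactness in $L_\infty$. Its image under $z\mapsto y(1)$ is compact and convex. □

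**Corollary 4.1** Suppose that $\mathcal X$ is nonempty and that its elements have uniformly bounded second derivatives. Take (8) with $d=n+1$ and write $y=(\tilde y,y_{n+1})$. There are Cauchy data such that, for every terminal cost $q$, the Mayer problem
$$\text{minimize }q(\tilde y(1))+y_{n+1}(1)\quad\text{subject to (8)}$$
has the same value as (PC). Its optimal end points $\tilde y(1)$ are exactly the optimal end points $x(1)$ of (PC).

*Proof.* The set $\mathcal X$ is convex and compact in $C^1$. Let $r_0$ be the maximum of $\int_0^1f(x(t),t)\,dt$ over $\mathcal X$. Apply Theorem 4.1 to the compact convex set
$$\Big\{(x(1),r):\ x\in\mathcal X,\ \int_0^1f(x(t),t)\,dt\le r\le r_0\Big\}.\qquad\square$$

**Corollary 4.2** For each $d$ there is one system of the form (8), with one linear terminal cost, that has the following property. Let $\Phi$ be a bounded lower semicontinuous convex function on a nonempty compact convex set $G\subset\mathbb R^d$. Then all but $d$ of the Cauchy data can be fixed so that the optimal value, as a function of the remaining $d$, equals $\Phi$ on $G$ and $+\infty$ outside $G$.

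*Proof.* Apply Theorem 4.1 to $\{(p,r):p\in G,\ \Phi(p)\le r\le\sup\Phi\}$. Add an unknown $p$ in $\mathbb R^d$ with $p'=0$ and $|y_i-p_i|\le-2\sigma'$ for $i\le d$. After $t_2$ these inequalities mean $y_i=p_i$. Before $t_2$ they are automatic for $p\in G$, since $|y|,|p|\le\theta=-\sigma'$. Minimize $y_{d+1}(1)$, with $p(0)$ as the parameter. □

**Remark 4.1** Apart from its scale, $K$ enters the Cauchy data only through the real number $\varphi_0$. The data must be exact, so Theorem 4.1 does not provide a numerical method. It shows that polyhedrality of the constraints alone gives projected attainable sets and value functions no regularity beyond what convexity gives.

## 5. Linear Lifts of the Set of Feasible Arcs

From now on norms are Euclidean and intervals have positive length. Let $D\subset\mathbb R^s\times\mathbb R^s$ be a nonempty polyhedron. A *$D$-trajectory* is an absolutely continuous function $\zeta$ with $(\zeta,\zeta')\in D$ a.e.

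Let $V_D$ be the direction space of the affine hull $\operatorname{aff}\operatorname{dom}D$. We call $D$ *reduced* if $D\subset\mathbb R^s\times V_D$. In this case fix a representation
$$\operatorname{aff}D=\{(\zeta,\omega):\ \zeta\in\operatorname{aff}\operatorname{dom}D,\ \omega-L\zeta-l_0\in B\},$$
where $L:\mathbb R^s\to V_D$ is linear, $l_0\in V_D$, and $B\subset V_D$ is a subspace. Put
$$R=B+LB+L^2B+\cdots\subset V_D.$$
Modulo $R$, all $D$-trajectories solve the same linear differential equation with constant coefficients. Hence the class $\zeta(t)+R$ is a smooth function of $t$. Also, if the difference of two $D$-trajectories lies in $R$ at one time, it lies in $R$ at all times.

A $D$-trajectory is *regular* on $[a,b]$ if $D$ is reduced, $\zeta([a,b])\subset\operatorname{ri}\operatorname{dom}D$, and $\zeta$ is not a trajectory of a proper face of $D$ on any subinterval.

**Lemma 5.1** For every nonempty polyhedron $D^0$ there is a finite family $\mathcal D$ of sections of $D^0$ by affine subspaces with the following property. Every $D^0$-trajectory on an interval is a regular $D$-trajectory on some subinterval, for some $D\in\mathcal D$.

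*Proof.* Generate $\mathcal D$ from $D^0$ by taking faces and by the operation $D\mapsto D\cap(\mathbb R^s\times V_D)$, discarding empty sets. An operation that changes a polyhedron lowers its dimension, so $\mathcal D$ is finite.

Given $\zeta$, choose $D\in\mathcal D$ of least dimension such that $\zeta$ is a $D$-trajectory on some subinterval. There $\zeta'\in V_D$ a.e., so minimality shows that $D$ is reduced. Minimality also excludes proper faces.

The part of $D$ over a facet of $\operatorname{dom}D$ is a proper face of $D$. Therefore the times at which $\zeta$ lies in such a facet form a closed nowhere dense set. Choose $[a,b]$ avoiding these finitely many sets. □

**Lemma 5.2** Let $\zeta$ be a regular $D$-trajectory on $[a,b]$. Let $\Gamma$ be a closed set such that every $D$-trajectory $\tilde\zeta$ with the same values as $\zeta$ at $a$ and $b$ satisfies $(\tilde\zeta,\tilde\zeta')\in\Gamma$ a.e. Then for each $t\in(a,b)$ there is $\varepsilon>0$ such that $\Gamma$ contains every point $(\zeta(t)+r,\omega)\in D$ with $r\in R$ and $|r|<\varepsilon$.

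*Proof. Step 1. Controllability.* The differences $\tilde\zeta(b)-\zeta(b)$, for $D$-trajectories starting at $\zeta(a)$, form a convex subset of $R$ containing $0$. We claim that it is a neighbourhood of $0$ in $R$. Otherwise some $p_b\in R\setminus\{0\}$ has nonpositive inner product with all of them.

For absolutely continuous $r:[a,b]\to R$ with $r(a)=0$, put
$$\Psi(r)=\int_a^b\operatorname{dist}\big((\zeta+r,\zeta'+r'),D\big)\,dt.$$
For $\|r'\|_{L_1}$ small, solve
$$\tilde\zeta'=\operatorname{pr}(\zeta'+r',D(\tilde\zeta)),\qquad\tilde\zeta(a)=\zeta(a)$$
in $\operatorname{aff}\operatorname{dom}D$ by Carathéodory's theorem. If $\kappa$ is the Lipschitz constant from (F2), then
$$|\tilde\zeta'-\zeta'-r'|\le\kappa|\tilde\zeta-\zeta-r|+(1+\kappa)\operatorname{dist}\big((\zeta+r,\zeta'+r'),D\big).$$
By Gronwall's inequality, $|\tilde\zeta-\zeta-r|\le\mathrm{const}\cdot\Psi(r)$. In particular, the solution remains in $\operatorname{ri}\operatorname{dom}D$ and exists up to $b$. Thus $\langle p_b,r(b)\rangle\le\mathrm{const}\cdot\Psi(r)$ for small $r$, and by convexity for all $r$.

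By (F3) and the chain rule for continuous convex functions, there is a bounded function $(p_0,p_1)$, normal to $D$ at $(\zeta,\zeta')$ a.e., such that
$$\langle p_b,r(b)\rangle=\int_a^b\big(\langle p_0,r\rangle+\langle p_1,r'\rangle\big)\,dt\quad\text{for all such }r.$$
Hence the orthogonal projection $p$ of $p_1$ onto $R$ can be taken absolutely continuous, with $p(b)=p_b$ and with $p'$ equal to the projection of $p_0$. For a.e. $t$ we obtain
$$\langle p'(t),r\rangle+\langle p(t),\omega\rangle\le0\quad\text{if }r\in R\text{ and }(\zeta(t)+r,\zeta'(t)+\omega)\in D,\tag{16}$$
because such an $\omega$ lies in $Lr+B\subset R$.

Suppose that $p(t)\not\perp B$ on a subinterval. Let $\Theta(t)$ be the convex set of pairs $(\zeta(t),\omega)$ for which $\omega$ maximizes $\langle p(t),\cdot\rangle$ on $D(\zeta(t))$. By (16), it contains $(\zeta(t),\zeta'(t))$ for a.e. $t$. It misses $\operatorname{ri}D$, because from a point of $\operatorname{ri}D$ one can move in every direction of $\{0\}\times B$. So $\Theta(t)$ lies in a facet of $D$.

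For a fixed facet, this inclusion is a semialgebraic condition on $(\zeta(t),p(t))$, and therefore defines an $F_\sigma$ set of times. By Baire's theorem one facet serves on a whole interval, contrary to regularity. Thus $p\perp B$ on $[a,b]$.

Since $\zeta(t)\in\operatorname{ri}\operatorname{dom}D$, every small $r\in R$ is admissible in (16) with some $\omega\in Lr+B$. It follows that $\langle p',r\rangle+\langle p,Lr\rangle=0$ a.e. for all $r\in R$. By induction, $p\perp L^jB$ for every $j$. Hence $p=0$, a contradiction.

*Step 2. Insertion of a prescribed velocity.* Apply Step 1 on $[a,t]$ and, with time reversed, on $[t,b]$. For small $\varepsilon$, every point $\zeta(t)+r$ with $r\in R$ and $|r|<\varepsilon$ lies in $\operatorname{ri}\operatorname{dom}D$ and is reached from $\zeta(a)$.

Moreover, there are finitely many $D$-trajectories on $[t,b]$, ending at $\zeta(b)$, whose deviations from $\zeta$ at time $t$ have a convex hull containing the $3\varepsilon$-ball of $R$. At slightly later times this hull still contains the $2\varepsilon$-ball.

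Given $(\zeta(t)+r,\omega)$ as in the statement, first go from $\zeta(a)$ to $\zeta(t)+r$. Then follow a $C^1$ solution of $\tilde\zeta'=\operatorname{pr}(\omega,D(\tilde\zeta))$ for a short time. Finally, go to $\zeta(b)$ along a convex combination of the finitely many trajectories. On the middle piece $(\tilde\zeta,\tilde\zeta')$ is continuous and lies in $\Gamma$. Its initial value is $(\zeta(t)+r,\omega)$. □

Call $x\in\mathcal X$ *strictly feasible* if, for some $\delta>0$, the $\delta$-ball about $(\xi(t),x''(t))$ lies in $C$ for a.e. $t$. The next lemma produces an arc whose acceleration comes close to every admissible value near every instant of an interval.

**Lemma 5.3** Let $x^0$ be strictly feasible, and let $U$ be a neighbourhood of its state $\xi^0(t^0)$, where $0<t^0<1$. There are $x\in\mathcal X$, an open interval $J_0\subset(0,1)$ and a vector $w^0$ such that:

(a) $\xi(t)\in U$ and $(\xi(t),w^0)\in\operatorname{int}C$ for $t\in J_0$;

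(b) for $t\in J_0$, $w\in C(\xi(t))$ and $\varepsilon>0$, the set $\{t':|t'-t|<\varepsilon,\ |x''(t')-w|<\varepsilon\}$ has positive measure;

(c) no function $\langle\ell,\xi(\cdot)\rangle$ with $\ell\ne0$ is smooth on a subinterval of $J_0$.

*Proof.* By strict feasibility we may shrink $U$ to a ball such that $U\times\{w^0\}\subset\operatorname{int}C$ for some $w^0$. Choose $J_0\ni t^0$ with $\xi^0(\bar J_0)\subset\operatorname{int}U$.

Let $(w_j)$ be a dense sequence in $\mathbb R^n$. Take disjoint measurable sets $\Delta_j\subset J_0$, each meeting every subinterval in positive measure. Such sets, with arbitrarily small measures, are obtained as countable unions of disjoint Cantor sets of positive measure. With the given Cauchy data, solve
$$x''=\operatorname{pr}(w_j,C(\xi))\ \text{ on }\Delta_j,\qquad x''=(x^0)''\ \text{ outside }\bigcup_j\Delta_j.$$
By (F2), this is a Carathéodory equation as long as $\xi\in U$ on $J_0$. Its solutions satisfy
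$$|\xi-\xi^0|\le2\sum_j\int_{\Delta_j}\big(2|w_j|+|w^0|+|(x^0)''|\big)\,dt.$$
If the $\Delta_j$ are small enough, a solution therefore exists on $[0,1]$, satisfies (a), and is feasible. Property (b) follows from continuity of the nearest point.

For (c), suppose that $\langle\ell_0,x\rangle+\langle\ell_1,x'\rangle$ is smooth on a subinterval. Put $\nu=\ell_1$ if $\ell_1\ne0$, and $\nu=\ell_0$ otherwise. Then $\langle\nu,x''\rangle$ agrees there a.e. with a continuous function. By (b), $\langle\nu,\cdot\rangle$ is constant on $C(\xi(t))$. This set has interior points, so $\nu=0$ and $\ell=0$. □

**Theorem 5.1** Under Condition H the following statements are equivalent.

(i) The set $\mathcal X$ has a linear lift.

(ii) There is a polyhedron $\widehat C\subset\mathbb R^{3n}$ such that $\mathcal X$ consists of all arcs with the given Cauchy data that satisfy $(x,x',x'')\in\widehat C$ a.e.

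In this case $\widehat C$ can be chosen so that $\widehat C\supset C$ and $\widehat C(\xi)=C(\xi)$ for every state $\xi$ of a feasible arc.

*Proof.* Clearly (ii) implies (i). Assume (i), and let
$$D^0=\{((\zeta_0,\zeta_1),(\omega_0,\omega_1)):\ \omega_0=\zeta_1,\ P_0\zeta_0+P_1\zeta_1-Q\omega_1\le b_0\}.$$
Solutions of (PL) correspond to $D^0$-trajectories $\zeta=(z,z')$ with the given initial value. Put $\Pi(\zeta,\omega)=(\pi\zeta_0,\pi\zeta_1,\pi\omega_1)$.

*Step 1. Definition of $\widehat C$.* For each reduced $D$ in the family of Lemma 5.1, consider the polyhedron
$$G=\{(\zeta+R,\Pi(\zeta,\omega)):(\zeta,\omega)\in D\}\subset(\mathbb R^{2N}/R)\times\mathbb R^{2n}\times\mathbb R^n.$$
Describe it by finitely many inequalities
$$\psi_i(\zeta+R)+\langle\ell_i,\xi\rangle+\langle\nu_i,w\rangle\le0,\tag{17}$$
where $\psi_i$ is affine and $|\nu_i|\in\{0,1\}$. Let $\mathcal N$ be the finite set of all vectors $(\ell_i,\nu_i)$ arising from all these $D$. Define
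$$\widehat C=\Big\{v:\ \langle\gamma,v\rangle\le\sup_{v'\in C}\langle\gamma,v'\rangle\text{ for all }\gamma\in\mathcal N\Big\}.$$
This is a polyhedron containing $C$. Let $\Xi=\{\xi:\widehat C(\xi)=C(\xi)\}$.

*Step 2. Every neighbourhood $U$ as in Lemma 5.3 meets $\Xi$.* Take $x$ from that lemma and lift it to a $D^0$-trajectory $\zeta$. By Lemma 5.1, $\zeta$ is a regular $D$-trajectory on some $[a,b]\subset J_0$.

Replacing $\zeta$ on $[a,b]$ by a $D$-trajectory with the same end values gives another solution of (PL). Hence Lemma 5.2 applies with $\Gamma=\Pi^{-1}(C)$. For $t\in(a,b)$ we have
$$C(\xi(t))=\{\pi\omega_1:\ \omega\in D(\zeta(t))\}.\tag{18}$$
The inclusion $\supset$ is Lemma 5.2 with $r=0$. For the converse, the closed set $\{(\zeta,\pi\omega_1):(\zeta,\omega)\in D\}$ contains $(\zeta(t'),x''(t'))$ for a.e. $t'\in[a,b]$, and Lemma 5.3(b) applies. In particular, $C(\xi(t))$ is a polyhedron.

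Let $G_t\subset\mathbb R^{3n}$ be the section of $G$ over $\zeta(t)+R$. By (18) it contains $\{\xi(t)\}\times C(\xi(t))$. We claim:

$(*)$ A linear form that attains its maximum over $C$ at $(\xi(t),w)$ also attains its maximum over $G_t$ there.

Indeed, by (18) this point equals $\Pi(\zeta(t),\omega)$ for some $\omega\in D(\zeta(t))$. By Lemma 5.2, the composition of the form with $\Pi$ has a local maximum at $(\zeta(t),\omega)$ on the convex set $D\cap((\zeta(t)+R)\times\mathbb R^{2N})$. This maximum is global, which proves $(*)$.

If $w\notin C(\xi(t))$, the segment from the interior point $(\xi(t),w^0)$ to $(\xi(t),w)$ crosses the boundary of $C$. A supporting inequality at the crossing point is violated by $(\xi(t),w)$. Therefore $(*)$ gives $G_t(\xi(t))=C(\xi(t))$.

Put $\phi_i(t)=\psi_i(\zeta(t)+R)+\langle\ell_i,\xi(t)\rangle$. The first summand is smooth. By Lemma 5.3(c), the zero set of $\phi_i$ is nowhere dense if $\ell_i\ne0$, and so is that of $\phi_i-\phi_j$ if $\ell_i\ne\ell_j$. Fix $t\in(a,b)$ outside these finitely many sets.

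Let $w$ lie in the relative interior of a facet of $C(\xi(t))$, with outer unit normal $\nu$. Consider the inequalities (17) with $(\ell_i,\nu_i)\ne0$ that are active at the point $(\xi(t),w)$ of $G_t$. There is at least one. By the choice of $t$, none has $\nu_i=0$. Since $G_t(\xi(t))=C(\xi(t))$, all of them have $\nu_i=\nu$. Their values $\phi_i(t)$ then coincide, and so do their vectors $\ell_i$.

Thus near $(\xi(t),w)$ the set $G_t$ is a half-space with normal in $\mathcal N$. The set $C$ has a supporting hyperplane at this point, and by $(*)$ it has the same normal. The corresponding inequality of $\widehat C$ therefore restricts over $\xi(t)$ to the inequality of the chosen facet. This holds for every facet, so $\xi(t)\in\Xi\cap U$.

*Step 3. Equality of the sections.* Let $\xi$ be a state of some $x\in\mathcal X$. The arcs $(1-\lambda)\bar x+\lambda x$, $0\le\lambda<1$, are strictly feasible. Step 2 shows that $\xi$ lies in the closure of $\Xi$. As $C$ is closed, $(\xi,w)\in\operatorname{int}\widehat C$ implies $(\xi,w)\in C$.

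By Condition H(1), some $(\xi,w^0)$ lies in $\operatorname{int}C$. Moving towards this point, we conclude that $\widehat C(\xi)=C(\xi)$. Moreover,
$$(\xi,w)\in\operatorname{int}\widehat C\ \Longrightarrow\ (\xi,w)\in\operatorname{int}C,\tag{19}$$
because in this case the segment from $w^0$ to $w$ can be prolonged within $C(\xi)$.

*Step 4. No new arcs appear.* Let $\hat x$ have the given Cauchy data and satisfy $(\hat\xi,\hat x'')\in\widehat C$ a.e. Take a box $\mathcal B$ containing $\hat\xi([0,1])$. By the Minkowski–Weyl theorem,
$$\widehat C\cap(\mathcal B\times\mathbb R^n)=\Sigma+(\{0\}\times K_\infty),$$
where $\Sigma$ is a polytope and $K_\infty$ is the common recession cone of the nonempty sets $\widehat C(\xi)$. By Step 3, $\{0\}\times K_\infty$ lies in the recession cone of $C$.

Consider the compact sets
$$S_\lambda=\{(1-\lambda)(\bar\xi(t),\bar x''(t))+\lambda(\hat\xi(t),w):\ t\in[0,1],\ (\hat\xi(t),w)\in\Sigma\}.$$
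If $S_\lambda\subset C$, then $(1-\lambda)\bar x+\lambda\hat x\in\mathcal X$. The set of such $\lambda\in[0,1]$ is closed and contains $0$. Let $\lambda_0$ be its maximum.

If $\lambda_0<1$, then $S_{\lambda_0}\subset\operatorname{int}\widehat C$, and (19) gives $S_{\lambda_0}\subset\operatorname{int}C$. By compactness $\lambda_0$ could then be increased. Hence $\lambda_0=1$ and $\hat x\in\mathcal X$. □

**Corollary 5.1** Let $K\subset\mathbb R^n$ be compact and convex with nonempty interior, and let $\mathcal X$ be defined by $x''\in K$ and Cauchy data. The least number of inequalities in a linear lift of $\mathcal X$, equations not being counted, is exactly $\operatorname{xc}K$.

*Proof.* Condition H holds when $K$ is described by its gauge about an interior point. Given a lift, (18) represents $K$ as a linear image of an affine section of $D^0$. This gives the lower bound.

Conversely, let $K=T\Lambda$ with $T$ linear and $\Lambda$ a polyhedron. The system $x''=Tv''$, $v''\in\Lambda$, with zero Cauchy data for $v$, is a lift. Indeed, by (F2) the point of least norm in $\{p\in\Lambda:Tp=w\}$ depends continuously on $w\in K$. □

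For instance, let $K$ be the perfect matching polytope of the complete graph on an even number $l$ of vertices, regarded in its affine hull. Attaining exactly $K$ at time $1$ takes $O(l^2)$ differential inequalities. By [4], imposing $x''\in K$ throughout takes $2^{\Omega(l)}$.

**Example 5.1** Consider the scalar system
$$x^2\le x''\le2,\qquad x(0)=x'(0)=0.$$
Corollary 4.1 gives a linear system reproducing its optimal values and end points. Feasible arcs satisfy $0\le x\le1$, so Condition H holds with $\bar x=t^2/2$. Small perturbations of $\bar x$ near $t=1/2$ fill an open set of states. Over this set the intervals $[x^2,2]$ are not the sections of a polyhedron. By Theorem 5.1, the feasible arcs have no linear lift.

**Example 5.2** Condition H(1) cannot be omitted. In $\mathbb R^2$ consider
$$x''\in[0,1]^2,\qquad|x|\le1/4,\qquad x(0)=x'(0)=0.$$
Condition H(2) holds. Both coordinates are nonnegative and nondecreasing, so the state constraint is equivalent to $|x(1)|\le1/4$. Take the system of Theorem 4.1 for this disc. Add $x''\in[0,1]^2$ and $|x_i-y_i|\le M'\tau$ with $M'$ large, which enforces $x(1)=y(1)$. This is a linear lift.

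Suppose that a polyhedron $\widehat C$ satisfied (ii). Let $w$ have positive coordinates and $|w|=1/2$. Perturbing the arc $t^2w/2$ by polynomials, we see that $\widehat C$ contains all triples near $(w/2,w,w)$ whose first component lies in the disc. A nontrivial inequality of $\widehat C$ active at this point must therefore have normal parallel to $(w,0,0)$. So for all but finitely many $w$, the point is interior to $\widehat C$.

For such a $w$ and small $\varepsilon>0$, replace the acceleration $w$ by $(1+\varepsilon)w$ on $[1-\varepsilon,1]$. The resulting arc is admitted by $\widehat C$ and ends outside the disc, a contradiction.

## 6. Conclusion

Whether linear differential inequalities are more special than convex nonlinear ones depends on what is observed. At the terminal time, one linear system of size $O(d)$ produces every compact convex set in $\mathbb R^d$, and hence the optimal values and end points of every convex Bolza problem with bounded accelerations. Along the whole interval, under Condition H, auxiliary unknowns describe no feasible set beyond those already given by linear inequalities. For constraints on the acceleration alone, they save exactly as many inequalities as an ordinary extended formulation.
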